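# Bayesian Comparison of Moment Condition Models without Identification Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of moment restrictions by marginal likelihoods built from the Exponentially Tilted Empirical Likelihood (ETEL), with i.i.d. data and a fixed number of moments. Chib, Shin and Simoni proved consistency for smooth, regularly identified models, using exponential moments to discard misspecified ones. We replace these conditions by a square-integrable envelope for suitably normalized moment functions and obtain a necessary and sufficient condition. Let $\Phi(t)$ be the prior probability that the standardized violation of the restrictions is at most $t$. If $\Phi$ has a doubling property for one model, the Bayes factor consistently favors that model if and only if the competitor's $\Phi$ is of smaller order at zero. For analytic population moments on a box and regular priors, the procedure maximizes the number of restrictions minus a real log canonical threshold. For smooth point-identified models, we determine exactly how many extra valid restrictions guarantee selection. In the nested analytic case one is enough when the Jacobian has rank deficiency at most two, and may not be enough otherwise.

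## 1 Introduction

A moment condition model restricts the distribution of the data only through equations $\mathbf E[g(X,\theta)]=0$. The ETEL of Schennach [2005, 2007] supplies a likelihood for such a model, so that competing sets of restrictions can be ranked by their marginal likelihood (ML). Chib, Shin and Simoni [2016, 2018], henceforth CSS, showed that this ranking is consistent. A correctly specified model beats a misspecified one, and between two correctly specified models the one with more restrictions wins.

Their argument rests on Bernstein–von Mises theorems. Each correct model needs a unique solution, differentiable moment functions and a Jacobian of full rank. Each misspecified model needs exponential moments and a pseudo-true value. These requirements are awkward for moment selection, because a search over subsets of the restrictions naturally visits subsets that identify $\theta$ poorly or not at all.

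In this paper we characterize consistency without any of these requirements. We assume only an envelope condition with two moments (Assumption 1). The parameter space is an arbitrary measurable space, and $g$ need not be continuous. Each model is summarized by its mass function $\Phi(t)$, the prior probability that the restrictions are violated by at most $t$ standard deviations. If $\Phi_2$ is doubling, meaning that $\Phi_2(2t)/\Phi_2(t)$ is bounded, then Theorem 3.1 states that

$$\frac{\text{ML of model 1}}{\text{ML of model 2}}\xrightarrow{p}0\quad\Longleftrightarrow\quad \lim_{t\downarrow0}\frac{\Phi_1(t)}{\Phi_2(t)}=0 .$$

Theorem 3.2 expands the log-ML up to $o_p(1)$ and shows that doubling is exactly the condition under which the normalized ML has order $\Phi(n^{-1/2})$.

We then ask when counting valid restrictions still predicts the winner. Consider smooth point-identified models with regular priors, and suppose the model with fewer restrictions has a Jacobian of rank deficiency $q$. An advantage of $k\ge1$ restrictions always suffices if and only if $k\ge q$. For nested analytic models it always suffices if and only if $k\ge q-1$ (Theorem 3.4). The counting theorem of CSS is the case $q=0$. We also find the exact strength of model weights that restores the counting rule for Lipschitz population moments on a box. Finally, we evaluate the ML in linear instrumental regression with instruments of arbitrary strength.

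Throughout, the data are i.i.d. and the number of moments is fixed. We do not rank two models that are both misspecified, a case treated in the published version of CSS.

Previous work on this problem falls into two groups. The first uses the ETEL. Chib, Shin and Simoni [2022] extend the theory to conditional moments. Chib, Shin and Simoni [2026] weaken its assumptions for linear instrumental regression and derive a BIC-type expansion. Tang and Yang [2022] describe ETEL posteriors with non-smooth moments or finitely many isolated solutions. The second group uses quasi-likelihoods such as that of Chernozhukov and Hong [2003]; see Hong and Preston [2012], Li and Jiang [2016] and Jiang and Li [2019]. The closest paper in this group is Inoue and Shintani [2018], who prove consistency of the quasi-marginal likelihood under strong, weak and partial identification. Chen et al. [2018] and Andrews and Mikusheva [2022] study quasi-Bayesian inference when identification fails. On the frequentist side, see Andrews [1999] and Dovonon et al. [2023]. To our knowledge, neither the equivalence above nor the sharp counting thresholds appear in this literature.

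Our paper also relates to singular learning theory. That a real log canonical threshold replaces the dimension in a parametric ML is due to Watanabe [2009]; see also Lin [2017] and Drton and Plummer [2017]. Bounding an integrated likelihood by prior mass through Fubini's theorem goes back to Schwartz [1965] and Ghosal et al. [2000]. Ghosal et al. [2008] use prior mass ratios to give sufficient conditions for Bayes factor consistency in density estimation. The dual inequality and the local expansion in our proofs adapt arguments of Owen [1990] and Newey and Smith [2004]. We apply them one parameter value at a time, on an event that does not depend on the parameter. This is why no smoothness or entropy condition is needed.

## 2 The setting

Let $X_1,\dots,X_n$ be i.i.d. with distribution $P$ on a measurable space $\mathcal X$. Let $\Theta$ be a measurable space and $g:\mathcal X\times\Theta\to\mathbb R^d$ a jointly measurable function, square integrable for each $\theta$. Write

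$$\mu(\theta)=\mathbf E[g(X,\theta)],\qquad \Sigma(\theta)=\operatorname{Var}[g(X,\theta)],\qquad \bar g(\theta)=\frac1n\sum_{i=1}^n g(X_i,\theta).$$

For positive functions, $\asymp$ means that their ratio is bounded above and away from zero. For random sequences, $\asymp_p$ means that the ratio and its reciprocal are both $O_p(1)$. The letter $C$ denotes a constant that may change from line to line.

### 2.1 The ETEL function

Following CSS, we augment the parameter to $\psi=(\theta,v)\in\Psi=\Theta\times\mathbb R^d$ and consider the restrictions $\mu(\theta)-v=0$. Put $g_i=g(X_i,\theta)-v$. If the origin is interior to the convex hull of $g_1,\dots,g_n$, define

$$\widehat\lambda=\arg\min_{\lambda\in\mathbb R^d}\sum_{i=1}^n e^{\lambda'g_i},\qquad w_i^*=\frac{e^{\widehat\lambda'g_i}}{\sum_j e^{\widehat\lambda'g_j}},\qquad p(x^{(n)}|\psi)=\prod_{i=1}^n w_i^* .\tag{2.1}$$

Otherwise set $p(x^{(n)}|\psi)=0$. The weights satisfy $\sum_iw_i^*=1$ and $\sum_iw_i^*g_i=0$. The normalized likelihood $R_n(\psi)=n^np(x^{(n)}|\psi)$ is jointly measurable and takes values in $[0,1]$.

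### 2.2 The marginal likelihood

A model $M$ is specified by a prior probability $\Pi_M$ on $\Psi$. Inactive moments and restrictions on $\theta$ are both expressed through the support of $\Pi_M$. The ML is

$$m_n(M)=\int p(x^{(n)}|\psi)\,d\Pi_M(\psi)=n^{-n}\int R_n\,d\Pi_M .\tag{2.2}$$

## 3 Marginal Likelihood and Consistency Results

### 3.1 Moment Selection

A nonempty set $c\subset\{1,\dots,d\}$ selects the active restrictions. Model $M_c$ fixes $v_c=0$ and puts priors on $\theta$ and on the remaining coordinates $v_{-c}$. Its identified set is

$$\mathcal Z_c=\{\theta\in\Theta:\mu_c(\theta)=0\}.$$

We call $M_c$ correctly specified if $\mathcal Z_c\ne\emptyset$, and misspecified otherwise. We do not require $|c|$ to reach the dimension of $\theta$.

We say that $M_2$ is *consistently selected* over $M_1$ if $m_n(M_1)/m_n(M_2)\to0$ in probability. Equivalently, the posterior probability of $M_2$ in the comparison tends to one for any fixed prior odds. This implies the conclusion $P^n(\log m_n(M_1)<\log m_n(M_2))\to1$ of CSS.

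### 3.2 Consistency

The following assumption is imposed on each model separately.

**Assumption 1.** *There are a measurable function $F\ge0$ with $\mathbf E[F(X)^2]<\infty$ and a measurable set $\Psi_0\subset\Psi$, on which $\Sigma(\theta)$ is nonsingular, such that for $\Pi_M$-almost every $\psi=(\theta,v)$:*

*(a) if $\psi\in\Psi_0$, then $\|\Sigma(\theta)^{-1/2}(g(X,\theta)-\mu(\theta))\|\le F(X)$ almost surely;*

*(b) if $\psi\notin\Psi_0$, there is $\ell\in\mathbb R^d$ with $\ell'(\mu(\theta)-v)=1$ and $|\ell'(g(X,\theta)-\mu(\theta))|\le F(X)$ almost surely.*

Part (b) covers parameter values at which the restrictions clearly fail. For example, suppose $g$ has a square-integrable envelope and $\|\mu(\theta)-v\|$ is bounded away from zero under the prior. Then the assumption holds with $\Psi_0=\emptyset$.

Part (a) is automatic when $g(x,\theta)=A(\theta)\varphi(x)+b(\theta)$ with $\mathbf E\|\varphi(X)\|^2<\infty$. Indeed, write $\varphi(X)-\mathbf E\varphi(X)=W^{1/2}U$, where $W=\operatorname{Var}\varphi(X)$ and $\mathbf E\|U\|^2<\infty$. The matrix $\Sigma^{-1/2}AW^{1/2}$ has orthonormal rows, so $F=\|U\|$ works wherever $\Sigma$ is nonsingular. Such models satisfy Assumption 1 as soon as $\Sigma(\theta)$ is nonsingular for almost every $\theta$ under the prior. This is so even if $\Theta$ is unbounded or $\Sigma$ is singular at the true value.

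**Definition 3.1** (Mass function). *Let $\delta(\psi)=\|\Sigma(\theta)^{-1/2}(\mu(\theta)-v)\|$ on $\Psi_0$, and $\delta=\infty$ elsewhere. The mass function of $M$ is*

$$\Phi_M(t)=\Pi_M(\delta\le t),\qquad t>0.$$

*A nondecreasing function $\phi:(0,\infty)\to(0,1]$ is doubling if $\limsup_{t\downarrow0}\phi(2t)/\phi(t)<\infty$.*

Near zero, $\Phi_M$ does not depend on the choice of $\Psi_0$. If (b) holds at a point where $\Sigma$ is nonsingular, the Cauchy–Schwarz inequality gives $\|\Sigma^{-1/2}(\mu-v)\|\ge(\mathbf EF^2)^{-1/2}$.

Our results rest on two finite-sample bounds. Let $\omega(T)=\mathbf E[F^21\{F>T\}]$ and $A_n=\{\max_{i\le n}F(X_i)\le\sqrt n\}$. Note that $P^n(A_n^c)\le\omega(\sqrt n)\to0$.

**Proposition 3.1.** *Let $M$ satisfy Assumption 1.*

*(i) For every $n$,*

$$\mathbf E\big[n^nm_n(M)1_{A_n}\big]\le e^{(1+\mathbf EF^2)/8}\Big\{e^{-\sqrt n/4}+\int_0^\infty\Phi_M(4s/\sqrt n)\,e^{-s}ds\Big\}.$$

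*(ii) For all $K,\varepsilon>0$ there are $C_0$ and $n_0$ such that, for $n\ge n_0$,*

$$P^n\big(n^nm_n(M)\ge\Phi_M(K/\sqrt n)/C_0\big)\ge1-\varepsilon .$$

*These constants depend only on $K$, $\varepsilon$, $d$ and on an upper bound for $\omega$ that vanishes at infinity.*

The first theorem is our main result. It treats correctly specified and misspecified competitors together.

**Theorem 3.1.** *Let $M_1$ and $M_2$ satisfy Assumption 1, with mass functions $\Phi_1$ and $\Phi_2$.*

*(i) Suppose $\Phi_2$ is doubling. Then $M_2$ is consistently selected over $M_1$ if and only if $\Phi_1(t)=o(\Phi_2(t))$ as $t\downarrow0$. Moreover, $m_n(M_1)/m_n(M_2)=O_p(1)$ if and only if $\Phi_1(t)=O(\Phi_2(t))$.*

*(ii) Suppose $\Phi_1(t_0)=0$ for some $t_0>0$, and $t\log\Phi_2(t)\to0$ as $t\downarrow 0$. Then, whether or not $\Phi_2$ is doubling, $m_n(M_1)/m_n(M_2)=O_p(e^{-\zeta\sqrt n})$ for some $\zeta>0$.*

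Part (ii) extends Theorem 3.2 of Chib, Shin and Simoni [2016]. Their conditions on exponential moments, on the pseudo-true value and on the prior near that value are not needed.

The next theorem explains the role of doubling.

**Theorem 3.2.** *Let $M$ satisfy Assumption 1, with $\Phi_M(t)>0$ for all $t>0$. Then*

$$\log m_n(M)=-n\log n+\log\Phi_M(n^{-1/2})+O_p(1)\tag{3.1}$$

*holds if and only if $\Phi_M$ is doubling. In that case, also*

$$\log m_n(M)=-n\log n+\log\int_{\Psi_0}\exp\Big\{-\frac n2\big\|\Sigma(\theta)^{-1/2}(\bar g(\theta)-v)\big\|^2\Big\}d\Pi_M+o_p(1).\tag{3.2}$$

### 3.3 When the number of restrictions decides

We now specialize to the models $M_c$ with a finite-dimensional parameter.

**Assumption 2.** *(a) $\Theta$ is a closed subset of $\mathbb R^p$; $\sup_\theta\|g(x,\theta)\|\le G(x)$ with $\mathbf EG^2<\infty$; $\mu$ and $\Sigma$ are continuous; and $\{\theta:\|\mu_c(\theta)\|\le\varepsilon\}$ is bounded for some $\varepsilon>0$. (b) $\Sigma$ is nonsingular on $\mathcal Z_c$. (c) Under the prior, $\theta$ and $v_{-c}$ are independent. Their Lebesgue densities are bounded above and away from zero on neighborhoods of $\mathcal Z_c$ in $\Theta$ and of $\mu_{-c}(\mathcal Z_c)$, respectively.*

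The assumptions of CSS for a correct model imply Assumption 2. Here we take their nonsingularity condition to concern the augmented moments, as in the published version, and their prior densities to be continuous.

Let $L_c(t)$ be the Lebesgue measure of $\{\theta\in\Theta:\|\mu_c(\theta)\|\le t\}$. Lemma A.4 shows that Assumption 2 implies Assumption 1 and that, for small $t$,

$$C^{-1}t^{d-|c|}L_c(t/C)\le\Phi_{M_c}(t)\le C\,t^{d-|c|}L_c(Ct).\tag{3.3}$$

Suppose that $\Theta$ is a box, that is, a product of nondegenerate compact intervals. Suppose also that $\mu$ is real analytic on a neighborhood of $\Theta$. For a correctly specified $c$ with $\mu_c\not\equiv0$, let $\gamma_c$ be the smallest pole of $z\mapsto\int_\Theta\|\mu_c(\theta)\|^{-z}d\theta$, and let $\nu_c$ be its order. The number $\gamma_c$ is the real log canonical threshold of $\mu_c$. If $\mu_c\equiv0$, set $(\gamma_c,\nu_c)=(0,1)$.

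**Theorem 3.3.** *Let $\Theta$ be a box and $\mu$ real analytic near $\Theta$. Consider a collection of models $M_c$ that satisfy Assumption 2, at least one of them correctly specified. For every correctly specified $c$, the number $\gamma_c$ is a rational in $[0,p]$ and*

$$\log m_n(M_c)=-n\log n+\frac{|c|-\gamma_c-d}{2}\log n+(\nu_c-1)\log\log n+O_p(1).\tag{3.4}$$

*Under fixed positive prior model probabilities, the posterior concentrates on the correctly specified models that maximize $(|c|-\gamma_c,\nu_c)$ lexicographically. The posterior probability of each such model is bounded away from zero in probability.*

If the solution is unique, interior and has a Jacobian of full rank, then $\gamma_c=p$, and $|c|-\gamma_c$ is the usual number of overidentifying restrictions. In general this index can be fractional, and poor identification raises it. The next theorem measures how far this can upset the counting rule.

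**Theorem 3.4.** *Let $M_{c_1}$ and $M_{c_2}$ satisfy Assumption 2, with $k=|c_2|-|c_1|\ge1$. Suppose each $\mathcal Z_{c_j}$ is a single interior point $\theta^{(j)}$ of $\Theta$, near which $\mu$ is continuously differentiable. Let*

$$q=p-\operatorname{rank}\frac{\partial\mu_{c_1}}{\partial\theta'}(\theta^{(1)}).$$

*Then $M_{c_2}$ is consistently selected over $M_{c_1}$ in each of the following cases:*

*(a) $k\ge q$;*

*(b) $k\ge q-1$, $c_1\subset c_2$, and $\mu$ is real analytic near $\theta^{(1)}$.*

*Both bounds are sharp. For all integers $1\le k<q\le p$ there is a pair satisfying the hypotheses in the first two sentences, with $g$ bounded and $\mu$ polynomial, for which $M_{c_1}$ is consistently selected over $M_{c_2}$. If $k\le q-2$, this pair can be taken with $c_1\subset c_2$.*

Theorem 3.1 of Chib, Shin and Simoni [2016] is the case $q=0$. Part (a) shows that rank deficiency one is harmless, and that no rank condition is needed on the model with more restrictions. In our counterexamples the Jacobian of the complete vector $\mu$ has rank $p$. The rank condition of CSS therefore has to be read model by model: imposed on the complete vector only, it is not sufficient.

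By part (b), adding valid restrictions to a point-identified analytic model with one or two parameters is always rewarded. This fails with three parameters. Take $\mu_{c_1}(\theta)=(\theta_1^7,\theta_2^7,\theta_3^7)$ and add a valid restriction with mean $\|\theta\|^2$. The index falls from $3-3/7$ to $4-3/2$, so the Bayes factor *against* the valid restriction has order $n^{1/28}$.

Model weights that depend on $n$ restore the counting rule without any identification condition.

**Corollary 3.1.** *Let $\Theta$ be a box and $\mu$ Lipschitz. Consider a collection of models $M_c$ that satisfy Assumption 2, at least one of them correctly specified. Give $M_c$ prior probability proportional to $n^{\kappa|c|}$. If $\kappa>(p-1)/2$, the posterior concentrates on the correctly specified models with the largest $|c|$. For every $\kappa\le(p-1)/2$ this conclusion fails for some such collection.*

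## 4 Examples

### 4.1 Linear IV regression with instruments of arbitrary strength

Let $g=z(y-x'\theta)$ with $z\in\mathbb R^d$, and let $\Theta$ be a box. We allow $P=P_n$ to change with $n$, and write $\Gamma_c=\mathbf E[z_cx']$.

**Proposition 4.1.** *Suppose that the following hold uniformly in $n$:*

*(a) $\|z\|^2(y^2+\|x\|^2)$ is uniformly integrable;*

*(b) the smallest eigenvalue of $\Sigma(\theta)$ is bounded away from zero on $\Theta$;*

*(c) $\mu_c(\theta_n)=0$ for some $\theta_n\in\Theta$ bounded away from the boundary.*

*Let $\theta$ and $v_{-c}$ have fixed independent priors with positive continuous densities on $\Theta$ and $\mathbb R^{d-|c|}$. Then*

$$\log m_n(M_c)=-n\log n-\frac{d-|c|}{2}\log n-\frac12\log\det(I_p+n\Gamma_c'\Gamma_c)+O_p(1).$$

The singular values of $\Gamma_c$ may vanish at any rates. Suppose the hypotheses hold for $c$ and for $c\cup\{j\}$, where $j\notin c$, and put $u=\mathbf E[xz_j]$. The matrix determinant lemma gives

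$$\frac{m_n(M_{c\cup\{j\}})}{m_n(M_c)}\asymp_p\Big[\frac1n+u'(I_p+n\Gamma_c'\Gamma_c)^{-1}u\Big]^{-1/2}.$$

The valid instrument $z_j$ is thus consistently retained if and only if the quadratic form tends to zero. A valid instrument with $u=0$ multiplies the ML by a factor of order $\sqrt n$, so selection over $c$ keeps it although it is uncorrelated with the regressors. A strong instrument added to instruments with $\Gamma_c=O(n^{-1/2})$ earns only a bounded Bayes factor.

### 4.2 Quantile IV regression

Let $g=z(1\{y\le x'\theta\}-\tau)$ with $\tau\in(0,1)$. Suppose $\mathbf E\|z\|^2<\infty$ and $P(y=x'\theta)=0$ for every $\theta$. The function $g$ is discontinuous, but it has envelope $\|z\|$, and $\mu$ and $\Sigma$ are continuous by dominated convergence.

Assumption 2(a) therefore holds for any compact $\Theta$. It also holds for $\Theta=\mathbb R^p$ if $\liminf_{\|\theta\|\to\infty}\|\mu_c(\theta)\|>0$, and Gaussian priors then satisfy Assumption 2(c). Hence, when $\Sigma$ is nonsingular on the identified sets, Theorem 3.1 and (3.3) apply. Theorems 3.3 and 3.4 ask for smoothness of $\mu$ only, not of $g$.

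## A Appendix: Proofs

For $\psi\in\Psi_0$, put $h_i=\Sigma(\theta)^{-1/2}g_i$, $\bar h=n^{-1}\sum_ih_i$ and $Q_n(\psi)=\exp(-n\|\bar h\|^2/2)$. Put $Q_n=0$ outside $\Psi_0$. The weights in (2.1) are unchanged when $g_i$ is replaced by $h_i$. We discard the $\Pi_M$-null set on which Assumption 1 fails.

### A.1 Two pointwise lemmas

**Lemma A.1.** *Under Assumption 1, for every $\psi$ and $n$,*

$$\mathbf E[R_n(\psi)1_{A_n}]\le e^{(1+\mathbf EF^2)/8}\,e^{-\sqrt n\,\min(\delta(\psi),1)/4}.$$

*The same bound, multiplied by $e^{1/32}$, holds for $Q_n$.*

*Proof.* If $\psi\in\Psi_0$, choose a unit vector $u$ with $u'\Sigma^{-1/2}(\mu-v)=\delta$ and set $Y_i=u'h_i$. Otherwise set $Y_i=\ell'g_i$. Let $\beta=\min(\delta,1)$. In both cases $Y_i\ge\beta+\xi_i$, where $\xi_i=Y_i-\mathbf EY_i$ satisfies $|\xi_i|\le F(X_i)$.

Put $s=1/(4\sqrt n)$ and $y_i=s(\beta+\xi_i)$. On $A_n$ we have $|y_i|\le1/2$ and $1+sY_i\ge1+y_i>0$. If $R_n>0$, then $\sum_iw_i^*Y_i=0$, and the arithmetic–geometric mean inequality gives

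$$\prod_i nw_i^*(1+sY_i)\le\Big(\sum_iw_i^*(1+sY_i)\Big)^n=1 .$$

Hence, on $A_n$,

$$R_n\le\prod_i(1+y_i)^{-1}\le\prod_i(1-y_i+2y_i^2).$$

The polynomial $1-y+2y^2$ is positive on all of $\mathbb R$, so we may drop $1_{A_n}$ when taking expectations. By independence,

$$\mathbf E[R_n1_{A_n}]\le\big(1-s\beta+2s^2(1+\mathbf EF^2)\big)^n\le\exp\big\{-\sqrt n\beta/4+(1+\mathbf EF^2)/8\big\}.$$

For $Q_n$ and $\psi\in\Psi_0$, apply $x^2/2\ge x/4-1/32$ with $x=\sqrt n\,u'\bar h$. On $A_n$ this gives

$$Q_n\le e^{1/32}\prod_ie^{-sY_i}\le e^{1/32}\prod_i(1+y_i)^{-1},$$

and we conclude as before. ∎

**Lemma A.2.** *Under Assumption 1, for all $K,\varepsilon>0$,*

$$\sup_{\psi:\ \delta(\psi)\le K/\sqrt n}P^n\big(|\log R_n(\psi)-\log Q_n(\psi)|>\varepsilon\big)\to0 .$$

*The rate depends only on $K$, $\varepsilon$, $d$ and an upper bound for $\omega$ that vanishes at infinity.*

*Proof.* Let $S=n^{-1}\sum_ih_ih_i'$ and $B=\max_i\|h_i\|$. We first prove a deterministic claim. If $\eta$ is smaller than an absolute constant and

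$$\|S-I\|\le\eta,\qquad B\|\bar h\|\le\eta,\tag{A.1}$$

then $R_n>0$ and

$$\log R_n=-\tfrac n2\|\bar h\|^2(1+O(\eta)),\tag{A.2}$$

with an absolute implied constant.

Take $\eta\le1/12$. The function $f(\lambda)=n^{-1}\sum_ie^{\lambda'h_i}$ is strictly convex. Suppose $\bar h\ne0$ and $\|\lambda\|=r:=8\|\bar h\|$. Then $|\lambda'h_i|\le8\eta<\log2$, and Taylor's formula gives

$$f(\lambda)\ge1+\lambda'\bar h+\tfrac14\lambda'S\lambda\ge1-\tfrac18r^2+\tfrac{11}{48}r^2>f(0).$$

So $f$ has a global minimizer $\widehat\lambda$ with $\|\widehat\lambda\|\le8\|\bar h\|$. This also holds when $\bar h=0$, with $\widehat\lambda=0$. The first-order condition writes the origin as a strictly positive combination of the $h_i$, which span $\mathbb R^d$. The origin is therefore interior to their convex hull, and $R_n>0$.

Let $y_i=\widehat\lambda'h_i$, so that $|y_i|\le8\eta$. The first-order condition reads $\bar h+\widetilde S\widehat\lambda=0$, where

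$$\widetilde S=\frac1n\sum_i\Big(\int_0^1e^{uy_i}du\Big)h_ih_i'=I+O(\eta).$$

Thus $\|\widehat\lambda\|^2=(1+O(\eta))\|\bar h\|^2$. Since $\|\bar h\|^2\le B\|\bar h\|\le\eta$,

$$\frac1n\sum_ie^{y_i-\bar y}=1+\tfrac12(1+O(\eta))\,\widehat\lambda'(S-\bar h\bar h')\widehat\lambda=1+\tfrac12(1+O(\eta))\|\bar h\|^2 .$$

As $\log R_n=-n\log\big(n^{-1}\sum_ie^{y_i-\bar y}\big)$, this proves (A.2).

Now write $h_i=Z_i+\Delta$, where $\|\Delta\|\le K/\sqrt n$, $\mathbf EZ_i=0$, $\mathbf EZ_iZ_i'=I$ and $\|Z_i\|\le F(X_i)$. Then

$$\mathbf E[n\|\bar h\|^2]\le d+K^2.\tag{A.3}$$

Splitting on the event $\{F(X_i)\le T\}$ gives, for any $T>0$,

$$\mathbf E\Big\|\frac1n\sum_iZ_iZ_i'-I\Big\|\le\frac{T^2}{\sqrt n}+2\omega(T).$$

Also, for any $a>0$, $P^n(\max_iF(X_i)>a\sqrt n)\le\omega(a\sqrt n)/a^2$. Hence $S-I=o_p(1)$, $B=o_p(\sqrt n)$ and $\sqrt n\,\bar h=O_p(1)$, with the stated uniformity. For each fixed $\eta$, (A.1) therefore holds with probability tending to one uniformly. The lemma follows from (A.2) and (A.3) by taking $\eta$ small. ∎

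### A.2 Proofs for Section 3.2

*Proof of Proposition 3.1.* For (i), integrate Lemma A.1 with respect to $\Pi_M$. Then use $e^{-\sqrt n\min(\delta,1)/4}\le e^{-\sqrt n/4}+e^{-\sqrt n\delta/4}$ and

$$\int e^{-\sqrt n\delta/4}\,d\Pi_M=\int_0^\infty\Phi_M(4s/\sqrt n)e^{-s}ds .$$

For (ii), let $D_n=\{\delta\le K/\sqrt n\}$; we may assume $\Pi_M(D_n)>0$. By Lemma A.2, (A.3) and Markov's inequality, there are $C_0$ and $n_0$ such that $P^n(R_n(\psi)<2/C_0)\le\varepsilon/2$ for all $\psi\in D_n$ and $n\ge n_0$. By Fubini's theorem,

$$\mathbf E\,\Pi_M(\psi\in D_n:R_n(\psi)<2/C_0)\le\varepsilon\,\Pi_M(D_n)/2 .$$

With probability at least $1-\varepsilon$, this random mass is thus at most $\Pi_M(D_n)/2$. On that event $\int R_n\,d\Pi_M\ge\Pi_M(D_n)/C_0$. ∎

For a doubling function $\phi$, the ratio $\phi(2t)/\phi(t)$ is bounded on all of $(0,\infty)$. Iterating, there are $C$ and $D$ such that

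$$\phi(st)\le C(1+s)^D\phi(t)\qquad(s,t>0).\tag{A.4}$$

In particular $\phi(n^{-1/2})$ is bounded below by a power of $n$, so $e^{-\sqrt n/4}=o(\phi(n^{-1/2}))$.

**Lemma A.3.** *Let $M$ satisfy Assumption 1 and let $\phi$ be doubling. Then $n^nm_n(M)=O_p(\phi(n^{-1/2}))$ if and only if $\Phi_M=O(\phi)$ at zero. The same holds with $o_p$ and $o$ in place of $O_p$ and $O$.*

*Proof.* If $\Phi_M=O(\phi)$ at zero, then $\Phi_M\le C\phi$ on $(0,\infty)$. By (A.4),

$$\Phi_M(4s/\sqrt n)/\phi(n^{-1/2})\le C(1+s)^D .$$

If $\Phi_M=o(\phi)$, this ratio also tends to zero for each $s$. Proposition 3.1(i), dominated convergence and Markov's inequality give both "if" statements.

Conversely, Proposition 3.1(ii) with $K=2$ shows that $\Phi_M(2/\sqrt n)$ is $O(\phi(n^{-1/2}))$ in the first case and $o(\phi(n^{-1/2}))$ in the second. For small $t$, choose $n$ with $n^{-1/2}\le t\le2n^{-1/2}$. Then $\Phi_M(t)/\phi(t)\le\Phi_M(2/\sqrt n)/\phi(n^{-1/2})$. ∎

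*Proof of Theorem 3.1.* For (i), Lemma A.3 and Proposition 3.1(ii) give $n^nm_n(M_2)\asymp_p\Phi_2(n^{-1/2})$. Now apply Lemma A.3 to $M_1$ with $\phi=\Phi_2$.

For (ii), Proposition 3.1(i) gives $n^nm_n(M_1)=O_p(e^{-\min(t_0,1)\sqrt n/4})$. Proposition 3.1(ii) bounds $n^nm_n(M_2)$ below, in probability, by a multiple of $\Phi_2(n^{-1/2})=e^{-o(\sqrt n)}$. ∎

*Proof of Theorem 3.2.* We have just shown that doubling implies (3.1). Conversely, (3.1) and Proposition 3.1(ii) with $K=4$ give $\Phi_M(4/\sqrt n)\le C\Phi_M(1/\sqrt n)$ for large $n$. Choosing $n^{-1/2}\le t\le2n^{-1/2}$ yields $\Phi_M(2t)\le C\Phi_M(t)$ for small $t$.

To prove (3.2), fix $K$. Since $R_n$ and $Q_n$ lie in $[0,1]$, Lemma A.2 gives $\mathbf E|R_n-Q_n|\to0$ uniformly on $\{\delta\le K/\sqrt n\}$. This set has prior mass $O(\Phi_M(n^{-1/2}))$. On its complement, Lemma A.1 gives

$$\mathbf E\Big[1_{A_n}\int_{\delta>K/\sqrt n}(R_n+Q_n)\,d\Pi_M\Big]\le Ce^{-\sqrt n/4}+C\int_{K/4}^\infty\Phi_M(4s/\sqrt n)e^{-s}ds .$$

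Divide by $\Phi_M(n^{-1/2})$, use (A.4), and let first $n$ and then $K$ tend to infinity. We obtain $\int|R_n-Q_n|\,d\Pi_M=o_p(\Phi_M(n^{-1/2}))$. Together with (3.1), this proves (3.2). ∎

### A.3 Proofs for Section 3.3

**Lemma A.4.** *Assumption 2 implies Assumption 1 and (3.3). If $M_c$ is misspecified, its mass function vanishes near zero.*

*Proof.* For small $\varepsilon$, the sets $\Theta_\varepsilon=\{\|\mu_c\|\le\varepsilon\}$ are compact, and they decrease to $\mathcal Z_c$ as $\varepsilon\downarrow0$. Fix $\varepsilon$ so small that $\Sigma$ is nonsingular on $\Theta_\varepsilon$ and the density bounds hold on $\Theta_\varepsilon$ and on the $\varepsilon$-neighborhood of $\mu_{-c}(\Theta_\varepsilon)$. If $\mathcal Z_c$ is empty, choose $\varepsilon$ so that $\Theta_\varepsilon$ is empty.

Take $\Psi_0=\Theta_\varepsilon\times\mathbb R^d$ and $F=C(G+\mathbf EG)$. Assumption 1(a) holds because $\Sigma^{-1}$ is bounded on $\Theta_\varepsilon$. Assumption 1(b) holds with $\ell_c=\mu_c/\|\mu_c\|^2$ and $\ell_{-c}=0$. On $\Psi_0$, when $v_c=0$,

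$$\delta\asymp\|\mu_c(\theta)\|+\|\mu_{-c}(\theta)-v_{-c}\| .$$

Integrating first over $v_{-c}$ and then over $\theta$ gives (3.3). ∎

*Proof of Theorem 3.3.* We use the following result [Lin, 2017, Theorem 2.10 and Proposition 3.2; see also Watanabe, 2009]. Let $f\not\equiv0$ be a real analytic map near a box $\Theta$, with a zero in $\Theta$. Then $\int_\Theta\|f\|^{-z}d\theta$ continues meromorphically, and its smallest pole $\gamma$ is a positive rational. If $\nu$ is the order of this pole, then

$$J(N):=\int_\Theta e^{-N\|f\|^2}d\theta\asymp N^{-\gamma/2}(\log N)^{\nu-1}\qquad(N\to\infty).$$

Apply this to $f=\mu_c$. For any $K>0$,

$$e^{-1}L_c(t)\le J(t^{-2})\le L_c(Kt)+e^{-K^2/2}J(t^{-2}/2).$$

For a large fixed $K$ and all small $t$, the last term is at most $J(t^{-2})/2$. Hence

$$L_c(t)\asymp t^{\gamma_c}(\log(1/t))^{\nu_c-1},$$

which is also true when $\mu_c\equiv0$. Since $\mu_c$ is Lipschitz and has a zero in the box, $L_c(t)\ge t^p/C$, so $\gamma_c\le p$.

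By (3.3) the mass function is doubling, and (3.1) gives (3.4). Misspecified models are eliminated by Lemma A.4 and Theorem 3.1(ii). The statements on posterior probabilities follow by comparing the expansions (3.4). ∎

*Proof of Theorem 3.4.* Write $L_j=L_{c_j}$ and $r=p-q$. It suffices to find $\alpha>0$ such that

$$t^kL_1(t)=o(t^\alpha)\qquad\text{and}\qquad L_2(t)\ge t^\alpha/C.\tag{A.5}$$

Indeed, let $\phi(t)=\min(t,1)^{d-|c_2|+\alpha}$. Then (3.3) and Lemma A.3 give $n^nm_n(M_{c_1})=o_p(\phi(n^{-1/2}))$. Proposition 3.1(ii) bounds $n^nm_n(M_{c_2})$ below, in probability, by a multiple of $\phi(n^{-1/2})$.

By uniqueness and compactness, the set $\{\|\mu_{c_1}\|\le t\}$ lies in a ball around $\theta^{(1)}$ of radius $\epsilon(t)\to0$. Choose $r$ components of $\mu_{c_1}$ with independent gradients at $\theta^{(1)}$, and call them $a\in\mathbb R^r$. Complete them to local $C^1$ coordinates. On the sublevel set, $\|a\|\le t$ and the other $q$ coordinates are $O(\epsilon(t))$. Therefore

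$$L_1(t)\le Ct^r\epsilon(t)^q.\tag{A.6}$$

*Case (a).* As $\mu_{c_2}$ is Lipschitz near $\theta^{(2)}$, we have $L_2(t)\ge t^p/C$. By (A.6), $t^kL_1(t)=o(t^p)$, both when $q=0$ and when $1\le q\le k$. So (A.5) holds with $\alpha=p$.

*Case (b).* By (a), we may assume $k=q-1\ge1$, so that $r+k=p-1$. Nesting implies $\theta^{(2)}=\theta^{(1)}$. Let $\Gamma$ be the Jacobian of $\mu_{c_2}$ at this point, and let $r_2\le r+k=p-1$ be its rank.

Suppose first that $r_2\le p-2$. Near $\theta^{(1)}$,

$$\|\mu_{c_2}(\theta)\|\le\|\Gamma(\theta-\theta^{(1)})\|+C\|\theta-\theta^{(1)}\|^2 .$$

So $\{\|\mu_{c_2}\|\le t\}$ contains a rectangle with $r_2$ sides of order $t$ and $p-r_2$ sides of order $\sqrt t$. Hence $L_2(t)\ge t^{(p+r_2)/2}/C\ge t^{p-1}/C$. By (A.6), $t^kL_1(t)=o(t^{p-1})$. So (A.5) holds with $\alpha=p-1$.

Suppose next that $r_2=p-1$. Let $y\in\mathbb R^k$ denote the components of $\mu$ indexed by $c_2\setminus c_1$. The $p-1$ gradients of $(a,y)$ span the row space of $\Gamma$, so they are independent. Complete them to analytic coordinates $(a,y,z)$ centered at $\theta^{(1)}$, with $z$ scalar.

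The map $z\mapsto\mu_{c_1}(0,0,z)$ is analytic and has an isolated zero. Let $N<\infty$ be the smallest order of vanishing among its components, and let $f$ be a component of $\mu_{c_1}$ that attains it. Then

$$\|\mu_{c_2}(a,y,z)\|\le C(\|a\|+\|y\|+|z|^N),$$

so $L_2(t)\ge t^{p-1+1/N}/C$.

On a small coordinate box, $|\partial_z^Nf|$ is bounded away from zero. We use the one-dimensional sublevel estimate [see Carbery et al., 1999]: if $|u^{(N)}|\ge b>0$ on an interval, then $\{|u|\le t\}$ has length at most $C_N(t/b)^{1/N}$. On $\{\|\mu_{c_1}\|\le t\}$ we have $\|a\|\le t$ and $\|y\|\le C\epsilon(t)$. For each such $(a,y)$, the coordinate $z$ lies in a set of length at most $Ct^{1/N}$. Thus

$$L_1(t)\le Ct^{r+1/N}\epsilon(t)^k=o(t^{r+1/N}),$$

and (A.5) holds with $\alpha=p-1+1/N$.

*Sharpness.* Let $\Theta=[-1,1]^p$ and $g(X,\theta)=\mu(\theta)+X$, with $X$ uniform on $[-1,1]^d$. Use the uniform prior for $\theta$ and Gaussian priors for $v_{-c}$. Write $\theta=(a,b)\in\mathbb R^{p-q}\times\mathbb R^q$, put $N=2q+1$, and take

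$$\mu_{c_1}(\theta)=(a,\,b_1^N,\dots,b_q^N).$$

Its only zero is the origin, where the rank deficiency is $q$. Since $L_1(t)\asymp t^{p-q+q/N}$,

$$|c_1|-\gamma_{c_1}=q-q/N>q-\tfrac12 .$$

For $k\le q-1$, let $c_2$ be disjoint from $c_1$, and let $\mu_{c_2}$ consist of $\theta$ followed by $k$ copies of $\theta_1$. Then $|c_2|-\gamma_{c_2}=k\le q-1$.

For $k\le q-2$, a nested pair is obtained by appending $(b_1,\dots,b_{k-1},\|b\|^2)$ to $\mu_{c_1}$. Then $L_2(t)\asymp t^{p-q+k-1+(q-k+1)/2}$, so

$$|c_2|-\gamma_{c_2}=(q+k+1)/2\le q-\tfrac12 .$$

In this second construction we also include in $\mu$ the $p$ components $\theta$, inactive in both models. The complete Jacobian then has rank $p$ in both constructions. In each of them, (3.4) shows that $M_{c_1}$ is consistently selected over $M_{c_2}$. ∎

*Proof of Corollary 3.1.* For a correctly specified model, $t^p/C\le L_c(t)\le C$. By (3.3), Lemma A.3 and Proposition 3.1(ii), $n^nm_n(M_c)$ lies between multiples of $n^{-(d-|c|+p)/2}$ and $n^{-(d-|c|)/2}$, in probability. The posterior odds of a correct model against a correct model with $k\ge1$ more restrictions are therefore $O_p(n^{p/2-k(\kappa+1/2)})$. They vanish if $\kappa>(p-1)/2$. Theorem 3.1(ii) eliminates the misspecified models.

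For the converse, use the additive construction above. Take $|c_1|=p$ and $\mu_{c_1}\equiv0$, and a disjoint $c_2$ with $\mu_{c_2}=(\theta,\theta_1)$. By (3.4), the posterior odds of $c_1$ against $c_2$ have exact order $n^{(p-1)/2-\kappa}$. ∎

### A.4 Proof of Proposition 4.1

All constants below are uniform in $n$. Assumption 1 holds with $\Psi_0=\Psi$ and $F=C(1+\|z\|(|y|+\|x\|))$. The corresponding functions $\omega$ have a common bound that vanishes at infinity. Moreover, $\mu$, $\Sigma$ and $\Sigma^{-1}$ are uniformly bounded, so the integration in Lemma A.4 gives (3.3) for $t\le1$.

Let $\sigma_1^2,\dots,\sigma_p^2$ be the eigenvalues of $\Gamma_c'\Gamma_c$; they are uniformly bounded. We have $\mu_c(\theta)=\Gamma_c(\theta_n-\theta)$, and $\Theta$ lies between two balls of fixed radii centered at $\theta_n$. Using the eigenvectors as axes gives $L_c(t)\asymp\prod_j\min(1,t/\sigma_j)$, with the convention $t/0=\infty$. Thus, for all $t>0$,

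$$\Phi_{M_c}(t)\asymp\phi_n(t):=\min(t,1)^{d-|c|}\prod_{j=1}^p\min(1,t/\sigma_j).$$

These functions satisfy $\phi_n(st)\le(1+s)^{d+p}\phi_n(t)$ and $\phi_n(n^{-1/2})\ge n^{-(d+p)/2}/C$. Both parts of Proposition 3.1 therefore apply uniformly, and they give $n^nm_n(M_c)\asymp_p\phi_n(n^{-1/2})$. The result follows because $\min(1,1/(\sqrt n\sigma))\asymp(1+n\sigma^2)^{-1/2}$ uniformly in $\sigma\ge0$. ∎
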